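# LOGARITHMIC BOUNDS FOR DETERMINISTIC POLICIES IN SEMI-MARKOV DECISION PROCESSES WITH A PRESCRIBED FIRST PASSAGE MEAN

Claude

*Autonomous unpublished manuscript*

We ask what is lost by using deterministic policies when the first passage mean of a semi-Markov decision process is prescribed at every initial state. The model has countably many states, finite action sets, bounded reward rates and uniformly contracting, state-action dependent discounting. The prescribed mean $g$ is that of some randomized stationary policy. First, if the communicating classes have at most $\nu$ states, some deterministic stationary policy has mean within $\frac{\delta}{2}\log_2(\nu(\nu+1))$ of $g$ at all states. Here $\delta$ is the largest gap between consecutive means obtainable by changing the action at a single state. This bound is sharp for $\nu=1$, and it fails in Borel state spaces. Second, for any $n$ initial states, one deterministic Markov policy has mean square deviation from $g$ at most $131(2+\ln n)$ times the minimal variance of randomized stationary policies with mean $g$. It can be chosen stationary if no state can be revisited. The order $\ln n$ is optimal.

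Keywords: semi-Markov decision processes, first passage time, prescribed mean, minimal variance, deterministic policy, rounding

Classification: 90C40, 60K15

## 1. INTRODUCTION

The variance of a total reward does not obey the usual optimality principle [16]. One way around this difficulty is to fix a function $g$ and minimize the variance among stationary policies whose mean equals $g$ at every initial state. This has been done for continuous-time Markov decision processes (CTMDPs) [9, 10], for discrete-time ones (DTMDPs) [18], and by Huang and Huang [11] for semi-Markov decision processes (SMDPs) with a target set and varying discount factors. The policies in [11] are deterministic, and the set $F_g$ of those with mean $g$ is assumed to be nonempty. In a finite model only finitely many $g$ satisfy this assumption, whereas randomized stationary policies attain a whole polytope of means [5]. We ask what a deterministic policy can do for the remaining $g$. How close to $g$ can its mean be, and how much variance must it give up? In both questions, one policy has to serve all initial states at once.

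For a fixed initial distribution, randomization can be removed exactly in atomless models [6], and a randomized stationary policy can be split into a mixture of deterministic ones [7]. Neither result gives one policy that is accurate at every state. Peng [15] obtains instance-dependent rounding certificates from Bellman envelopes. For a model with $n$ states, known arguments give the following general bounds, and we know of no better ones. Rounding one state at a time along the line segments of [5] changes the mean by at most $n\delta/2$, where $\delta$ measures the effect of a single decision. Random rounding lowers this to order $\delta\sqrt{n\log n}$, as for Lipschitz games, where order $\sqrt n$ is unavoidable [1]. For the variance, sampling the actions independently and applying Markov's inequality loses a factor $n$.

We replace both bounds by logarithmic ones, for countable models with finite action sets that satisfy Assumption 2.1. If the communicating classes have at most $\nu$ states, Theorem 3.4 gives a deterministic stationary policy whose mean is within $\frac\delta2\log_2(\nu(\nu+1))$ of $g$. Errors therefore do not accumulate from class to class. Theorem 3.7 gives a deterministic Markov policy, stationary in acyclic models, whose mean square deviation from $g$ is within a factor $O(\log n)$ of the minimal variance at $n$ given initial states. Proposition 4.2 shows that this factor has the right order. We do not know whether the first bound must grow with $\nu$.

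The proofs borrow some familiar devices. Moving a fractional solution until one more variable becomes integral goes back to Beck and Fiala [2], and the relevant faces of the polytope of means are described in [5]. An exponential potential gives logarithmic rounding bounds for confluent flows in [4]. Lemma 3.6 is an induction in the manner of Burkholder [3].

Section 2 describes the model. Section 3 contains the main results and their proofs, and Section 4 tests their sharpness. Section 5 specializes them to DTMDPs and CTMDPs, and Section 6 lists what remains open.

## 2. THE CONTROL MODEL

We use the model
$$\{E,\ B,\ (A(x),x\in E),\ Q(\cdot,\cdot|x,a),\ r(x,a),\ \alpha(x,a),\ g(x)\}$$
of [11], with a countable state space $E$ and finite action sets $A(x)$. The target set is $B$, and $S:=E\setminus B$. Functions on $S$ are extended by zero to $B$. If $a$ is chosen at $x\in S$, the sojourn time $\Theta$ and the next state $Y$ have joint law $Q(\cdot,\cdot|x,a)$, with expectation $E_{x,a}$. The reward and the discount of this step are
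$$R:=r(x,a)\frac{1-e^{-\alpha(x,a)\Theta}}{\alpha(x,a)},\qquad D:=e^{-\alpha(x,a)\Theta}I_{\{Y\in S\}}.$$
Put $\bar r(x,a):=E_{x,a}R$ and $m_j(y|x,a):=E_{x,a}[D^jI_{\{Y=y\}}]$ for $j=1,2$.

**Assumption 2.1.** The jump epochs tend to infinity almost surely. There are constants $M$, $\alpha_0>0$ and $\rho<1$ such that $|r(x,a)|\le M$, $\alpha(x,a)\ge\alpha_0$ and $m_1(S|x,a)\le\rho$ for all $x\in S$, $a\in A(x)$.

This corresponds to Assumptions 2.3 and 3.1 of [11] with a constant weight function. It is in force throughout.

Let $J_t,A_t,R_t,D_t$ be the state, action, reward and discount of step $t=0,1,\dots$, and write $D_{<t}:=D_0\cdots D_{t-1}$. The discounted reward up to the first passage time $\tau_B$ is
$$Z:=\int_0^{\tau_B}e^{-\int_0^u\alpha(x(s),a(s))\,ds}\,r(x(u),a(u))\,du=\sum_{t\ge0}D_{<t}R_t .$$
We have $|Z|\le M/\alpha_0$ and $D_{<t}\to0$ almost surely. Under a policy $\pi$ and initial state $x$, the mean and variance of $Z$ are denoted by $V(x,\pi)$ and $\sigma^2(x,\pi)$.

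**Definition 2.2.** A *randomized stationary policy* $\varphi$ draws an action from $\varphi(\cdot|x)$ at each jump into $x$ and holds it until the next jump. These policies form the set $\Phi$, and the deterministic ones among them form $F$. A *deterministic Markov policy* is a sequence $(f_0,f_1,\dots)$ in $F$, with $f_t$ used at step $t$.

For bounded $u$, set
$$L_au(x):=\bar r(x,a)+\sum_{y\in S}m_1(y|x,a)u(y),\qquad M_\varphi u(x):=\sum_{a}\varphi(a|x)\sum_{y\in S}m_1(y|x,a)u(y).$$
By contraction, $V(\cdot,\varphi)$ is the unique bounded solution of
$$u(x)=\sum_a\varphi(a|x)L_au(x),\qquad x\in S. \tag{1}$$
Since $\rho<1$, we also have a maximum principle:
$$d\text{ bounded and }d=M_\varphi d\text{ on }S\setminus U\quad\Longrightarrow\quad\sup_S|d|=\sup_U|d|. \tag{2}$$

Let $\Phi_g:=\{\varphi\in\Phi: V(\cdot,\varphi)=g\text{ on }S\}$, so that $F_g=F\cap\Phi_g$. We call $g$ *attainable* if $\Phi_g\ne\emptyset$, and then put
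$$\sigma_*^2(x):=\inf_{\varphi\in\Phi_g}\sigma^2(x,\varphi).$$

Draw an edge from $x\in S$ to $y\in S$ if $m_1(y|x,a)>0$ for some $a$. The strongly connected components of this graph are the *classes*, and $\nu$ is the supremum of their sizes. The model is *acyclic* if the graph has no directed cycle and no loop.

**Definition 2.3.** Let $\varphi^{x,a}$ be the policy that uses $a$ at $x$ and agrees with $\varphi$ elsewhere. Arrange the numbers $V(x,\varphi^{x,a})$, $a\in A(x)$, in increasing order. The *mesh* $\delta$ is the supremum, over $\varphi\in\Phi$ and $x\in S$, of the gaps between consecutive numbers. It is zero if there are no gaps.

**Remark 2.4.** With two actions per state, $\delta$ is the largest change of the mean caused by switching the action at one state. If $Q$ and $\alpha$ do not depend on the action, let $G:=(I-M_\varphi)^{-1}$. Then $\delta$ is the supremum over $x$ of $G(x,x)$ times the largest gap in $\{\bar r(x,a):a\in A(x)\}$. The factor $G(x,x)$ counts only visits to $x$ itself, so it can be close to $1$ however long the horizon is.

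## 3. MAIN RESULTS

### 3.1. Characterization of attainable means

For a bounded function $g$, define the one-step deviation and the *defect* of an action by
$$\xi:=R+Dg(Y)-g(x),\qquad e(x,a):=E_{x,a}\xi=L_ag(x)-g(x).$$
If $\xi_t$ is the deviation of step $t$, then telescoping gives
$$Z-g(J_0)=\lim_{T\to\infty}\sum_{t<T}D_{<t}\xi_t . \tag{3}$$
The next lemma adapts the reduction of [11] to randomized policies.

**Lemma 3.1.** (a) A policy $\varphi$ belongs to $\Phi_g$ if and only if $\sum_a\varphi(a|x)e(x,a)=0$ for all $x\in S$. Hence $g$ is attainable if and only if every $x\in S$ has actions $a_-(x),a_+(x)$ with $e(x,a_-(x))\le0\le e(x,a_+(x))$.

(b) Let $g$ be attainable, $v:=\sigma_*^2$, and
$$\bar v(x,a):=\operatorname{Var}_{x,a}\xi+\sum_ym_2(y|x,a)v(y).$$
There is $\varphi_*\in\Phi_g$ with
$$v(x)=\sum_a\varphi_*(a|x)\,[e(x,a)^2+\bar v(x,a)]. \tag{4}$$
Each $\varphi_*(\cdot|x)$ is carried either by one action of defect zero or by two actions whose defects have opposite signs.

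Proof. Part (a) follows from (1). For (b), let $\varphi\in\Phi_g$. Given the first step, the remaining deviation has mean zero. Hence
$$\sigma^2(x,\varphi)=\sum_a\varphi(a|x)\Big[E_{x,a}\xi^2+\sum_ym_2(y|x,a)\sigma^2(y,\varphi)\Big].$$
Minimizing the right side over the polytope of distributions with average defect zero defines a monotone contraction on bounded functions. Its fixed point is at most $\sigma^2(\cdot,\varphi)$ for every $\varphi\in\Phi_g$, with equality for a policy made of minimizers. The minimizers can be taken to be vertices of the polytope, and these have the stated form. □

### 3.2. Approximation of the mean

For $\psi\in\Phi$, a finite set $U\subset S$ and $x\in U$, let $h^U_x$ be the bounded solution of
$$h^U_x=I_{\{x\}}\ \text{ on }U,\qquad h^U_x=M_\psi h^U_x\ \text{ on }S\setminus U.$$
Thus $h_x^U(z)$ is the expected discount at the first entrance to $U$ from $z$, on the event that the entrance occurs at $x$. Consequently
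$$0\le h^U_x\le h^{\{x\}}_x,\qquad \sum_{x\in U}h^U_x\le1. \tag{5}$$

**Lemma 3.2.** If $u=V(\cdot,\psi)$, then
$$V(x,\psi^{x,a})-u(x)=\frac{L_au(x)-u(x)}{1-\sum_ym_1(y|x,a)h^{\{x\}}_x(y)} .$$
For some $a\in A(x)$, this number has absolute value at most $\delta/2$.

Proof. The difference $d:=V(\cdot,\psi^{x,a})-u$ satisfies $d=M_\psi d$ off $x$, so $d=d(x)h_x^{\{x\}}$. At $x$ we have
$$d(x)=L_au(x)-u(x)+\sum_ym_1(y|x,a)d(y),$$
which gives the formula. The denominators are positive, and by (1) the numerators average to zero under $\psi(\cdot|x)$. So one of the numbers is at most $0$ and one is at least $0$. Consecutive numbers differ by at most $\delta$, which proves the last claim. □

**Lemma 3.3.** Let $\varphi\in\Phi$, and let $U_0\subset S$ have $k\ge1$ elements. There is $\psi\in\Phi$, deterministic on $U_0$ and equal to $\varphi$ elsewhere, such that
$$\sup_{z\in S}|V(z,\psi)-V(z,\varphi)|\le\tfrac\delta2\log_2\big(k(k+1)\big).$$

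Proof. We maintain a policy $\psi$, a set $U\subset U_0$ of undecided states, and weights $\lambda(z)$ for $z\in U_0$. The policy $\psi$ is deterministic on $U_0\setminus U$ and equals $\varphi$ off $U_0$. Initially $\psi=\varphi$, $U=U_0$ and $\lambda\equiv1$. We perform the following round $k$ times.

By (5), there is $x\in U$ such that $h:=h^U_x$ satisfies
$$\sum_{z\in U_0}\lambda(z)h(z)\le\frac1{|U|}\sum_{z\in U_0}\lambda(z). \tag{6}$$
Let $u:=V(\cdot,\psi)$ and $u_s:=u+sh$ for $s\in\mathbb R$. Each $u_s$ satisfies equation (1) for $\psi$ at all states outside $U$. Consider the finitely many affine functions
$$\Delta_{y,a}(s):=L_au_s(y)-u_s(y),\qquad y\in U,\ a\in A(y).$$
The function $\Delta_{x,a}$ vanishes at
$$s=\frac{L_au(x)-u(x)}{1-\sum_ym_1(y|x,a)h(y)} .$$
By (5), this denominator is at least the one in Lemma 3.2. Hence, if $s^*$ has least absolute value among the zeros of all the $\Delta_{y,a}$, then $|s^*|\le\delta/2$.

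By (1), for every $y\in U$ the inequalities
$$\min_a\Delta_{y,a}(s)\le0\le\max_a\Delta_{y,a}(s)$$
hold at $s=0$. They still hold at $s=s^*$, because none of the functions has a zero closer to the origin. We can therefore redefine $\psi$ on $U$ so that $\sum_a\psi(a|y)\Delta_{y,a}(s^*)=0$ for all $y\in U$. At one state $y$ with $\Delta_{y,a}(s^*)=0$ we let $\psi$ choose that action $a$, and we remove $y$ from $U$. By (1), the new policy has mean $u_{s^*}$. Finally, we multiply each $\lambda(z)$ by $1+h(z)$. This ends the round.

By (6), the final weights sum to at most
$$k\prod_{j=1}^k(1+1/j)=k(k+1).$$
In each round the mean at $z$ changes by at most $\frac\delta2h(z)$. Since $0\le h\le1$, we have $h(z)\le\log_2(1+h(z))$. The total change at $z\in U_0$ is thus at most $\frac\delta2\log_2\lambda(z)\le\frac\delta2\log_2(k(k+1))$. By (2), this bound extends to all of $S$. □

For finite $S$, Lemma 3.3 with $U_0=S$ already gives a logarithmic bound, and its proof computes the policy in $|S|$ rounds of linear algebra. We now show that only the size of the classes matters.

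**Theorem 3.4.** Suppose that Assumption 2.1 holds, $\nu<\infty$, and $g$ is attainable. Then there is $f\in F$ with
$$|V(x,f)-g(x)|\le C:=\tfrac\delta2\log_2\big(\nu(\nu+1)\big)\qquad\forall x\in S.$$
In particular, the error is at most $\delta/2$ if $\nu=1$.

Proof. Fix $\varphi\in\Phi_g$ and finitely many classes. Order these classes so that none is reachable from an earlier one. Starting from $\psi=\varphi$, we make $\psi$ deterministic on one class after another while keeping
$$|V(\cdot,\psi)-g|\le C\quad\text{on }S. \tag{7}$$
Let $\Gamma$ be the next class. A change of policy on $\Gamma$ does not affect the mean on earlier classes. Nor does it affect the mean at successors of $\Gamma$ outside $\Gamma$, since they cannot lead back to $\Gamma$.

*Step 1: recentring.* Let $I$ be the complete lattice of functions $u$ on $\Gamma$ with $|u-g|\le C$. Extend each such $u$ by $V(\cdot,\psi)$ outside $\Gamma$. Write $L_\pm u(x):=L_{a_\pm(x)}u(x)$, with $a_\pm$ as in Lemma 3.1(a). Since
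$$L_au(x)-g(x)=e(x,a)+\sum_ym_1(y|x,a)(u-g)(y),$$
we have $L_-u\le g+C$ and $L_+u\ge g-C$. For $x\in\Gamma$, define
$$Tu(x):=\begin{cases}L_-u(x)&\text{if }L_-u(x)>g(x),\\ \min\{g(x),L_+u(x)\}&\text{otherwise.}\end{cases}$$
Then $T$ maps $I$ into $I$. It is order preserving: increasing $u$ increases both expressions and can only move $x$ from the second case, where $Tu(x)\le g(x)$, to the first, where $Tu(x)>g(x)$. Tarski's theorem [17] states that an order preserving map of a complete lattice into itself has a fixed point. Let $u$ be one.

Split $\Gamma$ into $\Gamma_+=\{u>g\}$, $\Gamma_-=\{u<g\}$ and $\Gamma_0=\{u=g\}$. Then
$$u=L_-u\ \text{ on }\Gamma_+,\qquad u=L_+u\ \text{ on }\Gamma_-,\qquad L_-u\le u\le L_+u\ \text{ on }\Gamma_0.$$
Let $\psi_1$ equal $\psi$ off $\Gamma$. On $\Gamma$, let it use $a_-$ on $\Gamma_+$, $a_+$ on $\Gamma_-$, and on $\Gamma_0$ a mixture of the two that satisfies (1) for $u$. Then $V(\cdot,\psi_1)=u$ on $\Gamma$.

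*Step 2: rounding.* Apply Lemma 3.3 to $\psi_1$ and $\Gamma_0$ to obtain $\psi_2$. If $\Gamma_0$ is empty, take $\psi_2=\psi_1$. The policy $\psi_2$ is deterministic on $\Gamma$, and $|V(\cdot,\psi_2)-u|\le C$ there. Put $W:=V(\cdot,\psi_2)-g$.

On $\Gamma_0\cup\Gamma_-$ we have $u\le g$, so $W\le C$. By (7), also $W\le C$ at the successors of $\Gamma$ outside $\Gamma$. On $\Gamma_+$ the chosen action has nonpositive defect, so $W\le M_{\psi_2}W$ there. If $\max_{\Gamma_+}W$ exceeded $C$, this inequality at a maximizer would give $\max_{\Gamma_+}W\le\rho\max_{\Gamma_+}W$, which is impossible. Hence $W\le C$ on $\Gamma$. Exchanging the roles of $\Gamma_+$ and $\Gamma_-$ gives $W\ge-C$ on $\Gamma$.

Outside the classes treated so far, $\psi_2=\varphi$, and so $W=M_\varphi W$ there. Thus (2) gives (7) for $\psi_2$.

*Step 3: passage to the limit.* If $S$ is finite, treat all classes. Otherwise enumerate them, and let $\psi^{(j)}$ be the policy obtained by treating the first $j$. Along a diagonal subsequence, $\psi^{(j)}$ eventually chooses a fixed action $f(x)$ at each $x$, and $V(\cdot,\psi^{(j)})$ converges pointwise to some $u$ with $|u-g|\le C$. By bounded convergence, $u$ solves (1) for $f$. Hence $u=V(\cdot,f)$. □

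### 3.3. Approximation of the minimal variance

Sampling all actions from $\varphi_*$ does not work directly, because a rare action may have a large defect or a large continuation variance. We first settle some states deterministically, accepting a defect only if it is paid for by a drop in the remaining standard deviation. At the other states, the fluctuations then turn out to be small.

Let $g$ be attainable. Fix a real $p\ge2$, and put
$$K:=\sqrt{12p},\qquad \sigma:=\sqrt v,\qquad \bar\sigma:=\sqrt{\bar v}.$$
Call $x\in S$ a state of *type I* if some $a\in A(x)$ satisfies
$$|e(x,a)|+K\bar\sigma(x,a)\le K\sigma(x), \tag{8}$$
and fix one such action. All other states are of *type II*.

**Lemma 3.5.** Let $x$ be of type II, and let $\hat a$ have law $\varphi_*(\cdot|x)$. For every $c\in\mathbb R$,
$$\|\bar v(x,\hat a)\|_p\le v(x),\qquad\big\|(c+e(x,\hat a))^2+K^2\bar v(x,\hat a)\big\|_p\le c^2+K^2v(x). \tag{9}$$

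Proof. We drop $x$ from the notation. If $\varphi_*$ were carried by one action, that action would satisfy (8), by (4). So $\varphi_*$ gives positive probabilities $w_a,w_b$ to two actions with $w_a|e_a|=w_b|e_b|>0$. In particular $v>0$.

Since (8) fails, $\sigma-\bar\sigma_i<|e_i|/K$ for $i=a,b$. Therefore $v-\bar v_i\le2\sigma|e_i|/K$; this is trivial if $\bar v_i>v$. By (4),
$$w_a(e_a^2+\bar v_a-v)=w_b(v-\bar v_b-e_b^2)\le\frac{2\sigma}{K}w_b|e_b|=\frac{2\sigma}Kw_a|e_a| .$$
The same holds with $a$ and $b$ exchanged. Combining these bounds gives
$$|\bar v_i-v|\le\frac{2\sigma|e_i|}K,\qquad|e_i|\le\frac{4\sigma}K,\qquad i=a,b. \tag{10}$$

Suppose a random variable $\zeta$ satisfies $|\zeta|\le1/p$ and $E\zeta\le-pE\zeta^2$. Then
$$E(1+\zeta)^p\le Ee^{p\zeta}\le1+pE\zeta+p^2E\zeta^2\le1. \tag{11}$$
We apply this twice, writing $e$ and $\bar v$ for the values at $\hat a$. Recall that $Ee=0$ and $E(\bar v-v)=-Ee^2$.

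First take $\zeta=(\bar v-v)/v$. By (10), $|\zeta|\le2|e|/(K\sigma)\le8/K^2\le1/p$. Moreover,
$$pE\zeta^2\le\frac{Ee^2}{3v}\le-E\zeta.$$
This proves the first inequality in (9).

Next put $u:=c^2+K^2v$, and take $\zeta=(2ce+e^2+K^2(\bar v-v))/u$. By (10), $|e|\le4\sqrt u/K^2\le\sqrt u/6$. Also $2|c|+2K\sigma\le2\sqrt{2u}$. Hence
$$|\zeta|\le\frac{|e|\,(2|c|+2K\sigma+|e|)}u\le\frac{3|e|}{\sqrt u}\le\frac{12}{K^2}=\frac1p .$$
Finally,
$$pE\zeta^2\le\frac{9pEe^2}{u}\le\frac{(K^2-1)Ee^2}{u}=-E\zeta.$$
So (11) gives the second inequality. □

We now draw a deterministic policy at random. A *random rule* $f\in F$ uses the fixed action at every state of type I. At states of type II its actions are drawn independently from $\varphi_*$. In a general model, let $\pi=(f_0,f_1,\dots)$ consist of independent random rules. In an acyclic model, we may instead let $\pi$ be a single random rule used at every step.

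Below, $E^\pi_x$ integrates over the process with $\pi$ held fixed, and $\|\cdot\|_p$ refers to the drawing of $\pi$.

**Lemma 3.6.** For either construction and every $x\in S$,
$$\big\|E^\pi_x(Z-g(x))^2\big\|_p\le48p\,v(x).$$

Proof. Let $b(x,a):=e(x,a)$ at states of type I and $b(x,a):=0$ at states of type II. Define
$$X_T:=\sum_{t<T}D_{<t}\big(\xi_t-b(J_t,A_t)\big),\qquad N_T:=\sum_{t<T}D_{<t}|b(J_t,A_t)| .$$
We prove by induction on $T$ that, for all $x\in S$,
$$\big\|E^\pi_x(c+X_T)^2\big\|_p\le c^2+K^2v(x)\qquad(c\in\mathbb R), \tag{12}$$
$$\big\|E^\pi_x(c+N_T)^2\big\|_p\le(c+K\sigma(x))^2\qquad(c\ge0). \tag{13}$$
Both are trivial for $T=0$. By homogeneity, they remain true when $X_T,N_T,\sigma$ are multiplied by a number $d\ge0$ and $v$ by $d^2$.

Assume them for $T$. Let $\pi'$ be the policy followed after the first step; it has the same law as $\pi$. Fix $x$, and write $b=b(x,a)$ and $e=e(x,a)$. If the first action is $a$, then $E_x^\pi(c+X_{T+1})^2$ equals
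$$H_a:=E_{x,a}\Big[E^{\pi'}_Y\big(c+\xi-b+DX_T\big)^2\Big].$$
Here $\xi$ and $D$ are constants in the inner expectation, and $X_T=0$ if $Y\in B$.

The random variable $H_a$ is independent of the first action at $x$. In the Markov construction this is because $\pi'$ is independent of $f_0$. In the acyclic construction it is because $x$ cannot be reached from $Y$.

Minkowski's integral inequality and (12) give
$$\|H_a\|_p\le E_{x,a}\big[(c+\xi-b)^2+K^2D^2v(Y)\big]\le(c+e-b)^2+K^2\bar v(x,a),$$
where we used $K\ge1$. At a state of type I, $e=b$, and $\bar v(x,a)\le v(x)$ by (8). At a state of type II, $b=0$, and independence and (9) give
$$\|H_{\hat a}\|_p^p=\sum_a\varphi_*(a|x)\|H_a\|_p^p\le(c^2+K^2v(x))^p.$$
This proves (12) for $T+1$.

For (13), the corresponding variable $H_a':=E_{x,a}[E_Y^{\pi'}(c+|b|+DN_T)^2]$ satisfies
$$\|H'_a\|_p\le E_{x,a}\big(c+|b|+KD\sigma(Y)\big)^2\le\big(c+|b|+K\bar\sigma(x,a)\big)^2 .$$
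The last step uses the triangle inequality in $L^2$ and $E_{x,a}[D^2v(Y)]\le\bar v(x,a)$. At a state of type I we conclude by (8). At a state of type II, independence and (9) give
$$\|H'_{\hat a}\|_p\le\|c+K\bar\sigma(x,\hat a)\|_{2p}^2\le\big(c+K\|\bar v(x,\hat a)\|_p^{1/2}\big)^2\le(c+K\sigma(x))^2 .$$
This completes the induction.

Finally, $(\sum_{t<T}D_{<t}\xi_t)^2\le2X_T^2+2N_T^2$. Take $c=0$ in (12) and (13). Then (3) and Fatou's lemma give the bound $4K^2v(x)=48p\,v(x)$. □

**Theorem 3.7.** Suppose that Assumption 2.1 holds and $g$ is attainable. Let $S_0\subset S$ consist of $n\ge1$ states. Then there is a deterministic Markov policy $\pi$ such that
$$\sigma^2(x,\pi)+\big(V(x,\pi)-g(x)\big)^2\le131\,(2+\ln n)\,\sigma_*^2(x)\qquad\forall x\in S_0 .$$
If the model is acyclic, $\pi$ can be chosen in $F$.

Proof. The left side equals $s_\pi(x):=E_x^\pi(Z-g(x))^2$. Take $p=2+\ln n$ in Lemma 3.6. At states with $v(x)=0$, we have $s_\pi(x)=0$ almost surely. The sum of $(s_\pi(x)/v(x))^p$ over the other states of $S_0$ has expectation at most $n(48p)^p$. Some realization therefore satisfies $s_\pi\le48p\,n^{1/p}v$ on $S_0$. It remains to note that $48\,n^{1/p}\le48\exp(1)<131$. □

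## 4. EXAMPLES

In all examples the sojourn times equal $1$, the discount per step is a constant $\beta\in(0,1)$, and $g=0$. We specify the one-step rewards $R$, which determine the reward rates.

**Example 4.1.** Fix $k\ge1$. To each word $\omega$ over $\{+,-\}$ of length at most $k$ we attach a pair of states $(y_\omega,z_\omega)$. For the empty word, both are the target state. For a word $\omega$ of length $j<k$, we create three states in layer $j+1$:

- a state $c_\omega$, where action $+$ pays $\beta^{j+1}$ and leads to $y_\omega$, while action $-$ pays $-\beta^{j+1}$ and leads to $z_\omega$;
- states $y'_\omega$ and $z'_\omega$, which pay nothing and lead to $y_\omega$ and $z_\omega$, respectively.

We then set
$$(y_{\omega+},z_{\omega+}):=(c_\omega,z'_\omega),\qquad(y_{\omega-},z_{\omega-}):=(y'_\omega,c_\omega).$$
For each word $\omega$ of length $k$, layer $k+1$ contains a state $x_\omega$. It pays nothing and leads to $y_\omega$ or $z_\omega$ with probability $1/2$ each. The model is acyclic, and $S$ has $n=2^{k+2}-3$ states.

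**Proposition 4.2.** In Example 4.1, $g$ is attainable, and for every deterministic Markov policy $\pi$ there is a state $x$ with
$$\sigma^2(x,\pi)\ge\tfrac14\big(\log_2(n+3)-2\big)\,\sigma_*^2(x)>0 .$$
Thus the order $\ln n$ in Theorem 3.7 is optimal, even if the error in the mean is ignored.

Proof. The only policy in $\Phi_g$ tosses a fair coin at every $c_\omega$. Starting from $x_\omega$, each toss contributes $\pm\beta^{k+1}$ to $Z$. There are at most $k$ tosses, and with positive probability at least one. Hence $0<\sigma_*^2(x_\omega)\le k\beta^{2k+2}$.

From layer $k+1$, layer $j$ is always occupied at step $k+1-j$. So from these initial states $\pi$ acts as some $f\in F$. Construct a word letter by letter, appending $f(c_\omega)$ to the current word $\omega$. For the prefix of length $j$, put
$$d_j:=\beta^{-j}\big(V(y_\omega,f)-V(z_\omega,f)\big).$$
Appending $+$ raises the first normalized value by $1$ and keeps the second. Appending $-$ lowers the second by $1$ and keeps the first. Therefore $d_k=k$.

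For the resulting word $\omega$, the reward from $x_\omega$ takes two equally likely values at distance $k\beta^{k+1}$. Its variance is $k^2\beta^{2k+2}/4\ge\frac k4\sigma_*^2(x_\omega)$. □

**Example 4.3.** Let each state of $S$ have two actions, paying $+1$ and $-1$. Then $g$ is attained by tossing fair coins.

(a) One state leads directly to the target. Then $\nu=1$, $\delta=2$, and both deterministic policies have error $\delta/2$. So Theorem 3.4 is sharp for $\nu=1$.

(b) Three states form a directed cycle, and $\beta=1/2$. Then $\delta=2/(1-\beta^3)$. Any $f\in F$ uses the same sign at two consecutive states. At the first of them,
$$|V(x,f)|\ge\frac{1+\beta-\beta^2}{1-\beta^3}=\frac58\delta.$$
So the bound $\delta/2$ does not extend to larger classes.

(c) One state leads to itself. Then $\sigma_*^2=1/(1-\beta^2)$, while $E^f_xZ^2=1/(1-\beta)^2$ for both $f\in F$. The ratio is unbounded as $\beta\to1$. So the last assertion of Theorem 3.7 fails without acyclicity.

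The final example shows that Theorem 3.4 does not extend to the Borel state spaces of [11]. It uses the shift graph, whose Borel chromatic number is infinite [13].

**Example 4.4.** Let $E$ be the Borel space of infinite subsets of $\mathbb N$, and let $B=\emptyset$. The state $x$ moves to $x\setminus\{\min x\}$, and the two actions pay $+1$ and $-1$. Assumptions 2.3, 3.1 and 3.7 of [11] hold, and fair coins attain $g$. No state is revisited, so $\nu=1$ and $\delta=2$. The bound of Theorem 3.4 would thus equal $1$.

**Proposition 4.5.** In Example 4.4, every Borel measurable deterministic stationary policy $f$ satisfies $\sup_x|V(x,f)|=1/(1-\beta)$.

Proof. The Galvin–Prikry theorem [8] states that, for any partition of $E$ into two Borel sets, some $x\in E$ has all its infinite subsets in the same part. Apply it to the partition defined by $f$. Starting from this $x$, the same reward is received at every step. □

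## 5. REDUCTION TO THE CASES FOR DTMDPS AND CTMDPS

**Case 1. DTMDPs.** Take unit sojourn times, transition probabilities $p(y|x,a)$, bounded rewards, and discount factors $0<\beta(x,a)\le\rho<1$ that are bounded away from zero. Then $m_j(y|x,a)=\beta(x,a)^jp(y|x,a)$ for $y\in S$, and both theorems apply. A finite horizon problem becomes acyclic when time is added to the state, so its mean can be approximated within $\delta/2$ at all states and times.

If transitions and discounting do not depend on the action, Theorem 3.4 becomes a statement about Green matrices. Let $P$ be a nonnegative $n\times n$ matrix with row sums less than $1$, and let $G=(I-P)^{-1}$. Then for every $w\in[0,1]^n$ there is $f\in\{0,1\}^n$ with
$$\|G(f-w)\|_\infty\le\tfrac12\max_xG(x,x)\,\log_2(n(n+1)).$$
In this linear special case, the order $\log n$ can also be derived from the discrepancy bounds of [12, 14], by estimating the minors of $G$. That route does not cover action-dependent transitions.

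**Case 2. CTMDPs.** Take bounded transition rates $q(y|x,a)$, $y\ne x$, with total rate $q(x,a)>0$, bounded reward rates, and $\alpha\ge\alpha_0$. Then $m_j(y|x,a)=q(y|x,a)/(j\alpha(x,a)+q(x,a))$, and
$$e(x,a)=\frac{r(x,a)+\sum_{y\ne x}q(y|x,a)(g(y)-g(x))-\alpha(x,a)g(x)}{\alpha(x,a)+q(x,a)} .$$
A relaxed stationary policy, which averages the rates, has mean $g$ exactly when it averages these numerators to zero. By Lemma 3.1(a), relaxed policies attain the same means as $\Phi$, so Theorem 3.4 covers them too. Theorem 3.7 concerns randomization at jump epochs only, since relaxed policies can have smaller variance.

## 6. CONCLUDING REMARKS

We have studied the first passage mean-variance problem without assuming that $F_g$ is nonempty. In countable models with finite action sets, under Assumption 2.1, every attainable mean can be met by a deterministic stationary policy up to the mesh times a logarithm of the largest class size. For $n$ initial states, the worst-case price of determinism in mean square is of exact order $\log n$. This holds for Markov policies in general and for stationary policies in acyclic models.

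Two questions remain open. The first is whether the logarithm in Theorem 3.4 can be replaced by a constant; Example 4.3(b) shows only that such a constant must be at least $5\delta/8$. The second is whether Theorem 3.7 holds for stationary policies in models with cycles, with an extra factor depending on the expected number of visits to a state.
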